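# Stability of a Small Cell with Static and Mobile Users: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Processor-Sharing queue with impatience by which Olivier and Simonian describe a small cell. It has finitely many user classes, Poisson arrivals, and exponential data volumes and sojourn times. They showed that it has a stationary regime exactly when the load of the static classes is below one. We give a short proof that counts arrivals and departures over one busy cycle. Its key step is a one-line inequality, which replaces the two-region analysis of a quadratic Lyapunov function. The same proof covers Discriminatory Processor Sharing with fixed positive weights.

## I. Introduction

In a dense cellular network, a moving user may leave a cell before its download ends. Seen from that cell, such a user is an impatient customer, whereas a static user stays until fully served. Before throughputs or handover rates can be computed, one must know for which traffic parameters the cell reaches equilibrium.

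For the multi-class Markovian model, Olivier and Simonian [1, Prop. III.1] proved that only the static load matters. The aim of this note is to derive their theorem, for any number of classes and arbitrary class-dependent rates, by a simpler argument. Their heuristic Quasi-Stationary approximation and their fixed-point model of the network are not considered here.

Processor-Sharing queues with impatience have been studied in [5], [6], among others. The proof in [1] applies a Foster-type criterion to the function $\sum_k n_k^2/\lambda_k$. It expands the drift in the total population, solves a constrained minimization problem, and splits the state space according to the proportion of static users. The result reappears in the book chapter [2], for which [4] refers to Proposition 12.1. As we recall it, that proof is also quadratic, but we have not been able to consult the text. For two classes with equal service rates, Simatos and Simonian [3, Lemma 2.1] state the result and omit the proof, pointing to Lyapunov arguments and comparisons with M/M/1 queues.

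Our contribution is a choice of class weights for which one inequality holds in every sufficiently populated state, whatever its mix of users. To our knowledge, these weights have not been used for this problem. The remaining ideas are classical: flow conservation, which also gives necessity in [1], and the stopping argument that underlies Foster's criterion [7]. Both are written out, and no result of [1] is used. Section II presents the model, the theorem and the inequality, and Section III treats unequal sharing. The complete proof of the theorem is in the Appendix.

## II. Cell Model

### A. Markovian Modeling

There are $K$ classes. Class $k$ has arrival rate $\lambda_k>0$, service rate $\mu_k>0$ and mobility rate $\theta_k\ge 0$. The set of *static* classes is $S=\{k:\theta_k=0\}$. It may be empty or contain every class.

A state $\mathbf n\in\mathbb N^K$ records the number of users of each class. Let $L(\mathbf n)=\sum_k n_k$, and let $x_k(\mathbf n)=n_k/L(\mathbf n)$ be the share of capacity given to class $k$, with $x_k(\mathbf 0)=0$. The occupancy process $\mathbf N(t)$ jumps from $\mathbf n$ to $\mathbf n+\mathbf e_k$ at rate $\lambda_k$, and to $\mathbf n-\mathbf e_k$ at rate

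$$
d_k(\mathbf n)=\mu_k x_k(\mathbf n)+\theta_k n_k
= x_k(\mathbf n)\,\bigl(\mu_k+L(\mathbf n)\,\theta_k\bigr). \tag{1}
$$

This Markov process is irreducible. It is also non-explosive, because arrivals are Poisson and each user departs at most once.

**Proposition II.1** (Olivier and Simonian [1]). ***The process $\mathbf N(t)$ has a stationary distribution if and only if***

$$
\rho_S=\sum_{k\in S}\frac{\lambda_k}{\mu_k}<1. \tag{2}
$$

The proof is given in the Appendix. Its only estimate is the lemma below.

### B. Effective Load

By (1), when $L$ users are present, class $k$ is emptied at rate $\mu_k+L\theta_k$ per unit of capacity that it receives. This suggests freezing $L$ at a level $R>0$ and defining the *effective load*

$$
\rho(R)=\sum_{k=1}^K\frac{\lambda_k}{\mu_k+R\,\theta_k}.
$$

The static terms do not depend on $R$ and the other terms vanish as $R\to\infty$, so that

$$
\lim_{R\to\infty}\rho(R)=\rho_S. \tag{3}
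$$

**Lemma II.1.** ***For every $R>0$ and every state $\mathbf n$ with $L(\mathbf n)\ge R$,***

$$
\sum_{k=1}^K\frac{d_k(\mathbf n)}{\mu_k+R\,\theta_k}\ \ge\ 1. \tag{4}
$$

*Proof.* By (1), the $k$-th term is at least $x_k(\mathbf n)$, and these shares add up to $1$. ∎

For a reader who accepts Foster's criterion [7], [8], this already proves that (2) is sufficient. The criterion states that an irreducible non-explosive chain is positive recurrent if some nonnegative function has finite drift everywhere, and drift at most $-\delta<0$ outside a finite set. Take $R$ with $\rho(R)<1$. By (4), the *linear* function

$$
\Lambda(\mathbf n)=\sum_{k=1}^K\frac{n_k}{\mu_k+R\,\theta_k}
$$

has drift

$$
\sum_{k=1}^K\frac{\lambda_k-d_k(\mathbf n)}{\mu_k+R\,\theta_k}\ \le\ \rho(R)-1\ <\ 0
\qquad\text{whenever } L(\mathbf n)\ge R.
$$

The proof in the Appendix does not need this criterion.

The two obvious linear functions are the extreme cases $R=0$ and $R=\infty$, and neither works in general when static and mobile classes coexist. The total workload ($R=0$) has drift $\sum_k\lambda_k/\mu_k-1$, possibly positive, in all nonempty states without mobile users. The static workload ($R=\infty$) has drift $\rho_S>0$ in all states without static users. A large finite $R$ avoids both obstacles.

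## III. Impact of the Sharing Policy

Suppose that each class-$k$ user has a fixed weight $g_k>0$, as in Discriminatory Processor Sharing. The shares become $x_k(\mathbf n)=g_kn_k/G(\mathbf n)$, with $G(\mathbf n)=\sum_j g_jn_j$, and the departure rates become

$$
d_k(\mathbf n)=\mu_kx_k(\mathbf n)+\theta_kn_k
=x_k(\mathbf n)\Bigl(\mu_k+G(\mathbf n)\,\frac{\theta_k}{g_k}\Bigr).
$$

This is (1) with $G$ in place of $L$ and $\theta_k/g_k$ in place of $\theta_k$. The set $S$ is unchanged, and $\{G<R\}$ is finite for every $R$. With the same substitutions in $\rho(R)$, in Lemma II.1 and in the sets $\{L<R\}$ and $\{L\ge R\}$, the proof in the Appendix applies as written.

**Corollary III.1.** ***For any fixed weights $g_1,\dots,g_K>0$, the occupancy process under Discriminatory Processor Sharing has a stationary distribution if and only if $\rho_S<1$.***

## IV. Conclusion

We have reproved the stability theorem of [1] for the Markovian cell with static and mobile users. Three points stand out: **(i)** necessity and sufficiency follow from the same count of arrivals and departures; **(ii)** the weights $1/(\mu_k+R\theta_k)$ remove the need for a quadratic function, a minimization problem or a case analysis; **(iii)** the argument carries over to sharing with fixed positive weights. Non-exponential volumes and sojourn times lie outside its scope.

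## V. Appendix: Proof of Proposition II.1

We quote one textbook fact [9, Sec. 3.5]: an irreducible non-explosive Markov chain on a countable space has a stationary distribution if and only if the mean return time to a given state is finite.

Start the process at $\mathbf 0$, and let $T\le\infty$ be the time of its first return to $\mathbf 0$. We must show that $\mathbb E(T)<\infty$ if and only if $\rho_S<1$.

Let $T_m$ be the minimum of $T$ and the time of the $m$-th jump. The total jump rate $q(\mathbf n)$ is at least $\sum_k\lambda_k>0$ in every state, so $\mathbb E(T_m)<\infty$. Non-explosion gives $T_m\uparrow T$.

Let $A_k(t)$ and $D_k(t)$ count the arrivals and departures of class $k$ up to time $t$. A stay in state $\mathbf n$ has mean length $1/q(\mathbf n)$. It ends in a class-$k$ arrival with probability $\lambda_k/q(\mathbf n)$, and in a class-$k$ departure with probability $d_k(\mathbf n)/q(\mathbf n)$. For $\tau=T_m$ or $\tau=T$, whether a stay lies before $\tau$ is known when that stay begins. Summing over these stays therefore gives

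$$
\mathbb E\bigl(A_k(\tau)\bigr)=\lambda_k\,\mathbb E(\tau),
\qquad
\mathbb E\bigl(D_k(\tau)\bigr)=\mathbb E\int_0^\tau d_k(\mathbf N(t))\,dt. \tag{5}
$$

All terms are nonnegative, so no integrability assumption is needed.

**(I) Necessity.** Suppose that $\mathbb E(T)<\infty$. The cell is empty at times $0$ and $T$, so $A_k(T)=D_k(T)$. For $k\in S$ we have $d_k=\mu_kx_k$. Dividing (5) by $\mu_k$ and summing over $S$ gives

$$
\rho_S\,\mathbb E(T)=\mathbb E\int_0^T\sum_{k\in S}x_k(\mathbf N(t))\,dt\ <\ \mathbb E(T),
$$

because the integrand is at most $1$ and vanishes during the initial stay at $\mathbf 0$. Hence $\rho_S<1$.

**(II) Sufficiency.** Suppose that $\rho_S<1$, and use (3) to fix $R>0$ with $\rho(R)<1$. The cell starts empty, so $D_k(T_m)\le A_k(T_m)$. Divide by $\mu_k+R\theta_k$, sum over $k$ and take expectations. By (5) and Lemma II.1,

$$
\mathbb E\int_0^{T_m}\mathbf 1_{\{L(\mathbf N(t))\ge R\}}\,dt\ \le\ \rho(R)\,\mathbb E(T_m).
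$$

Subtracting both sides from the finite number $\mathbb E(T_m)$, and using $T_m\le T$, we get

$$
\bigl(1-\rho(R)\bigr)\,\mathbb E(T_m)\ \le\ \mathbb E\int_0^{T}\mathbf 1_{\{L(\mathbf N(t))<R\}}\,dt. \tag{6}
$$

The right-hand side is finite, since it involves finitely many states and the mean time spent in each before $T$ is finite. Indeed, $\mathbf 0$ is visited once. From any $\mathbf n\ne\mathbf 0$, the process has a probability $p(\mathbf n)>0$ of emptying through consecutive departures, and so of never revisiting $\mathbf n$ before $T$. The mean time spent in $\mathbf n$ before $T$ is thus at most $1/(p(\mathbf n)\,q(\mathbf n))$.

Letting $m\to\infty$ in (6) gives $\mathbb E(T)<\infty$. ∎
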